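\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Temporal Correlations Remove Bad Local Minima:\\
End-to-End SGD Learns Fourier-Sparse Functions\\ from Random Walks}
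\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that temporal correlations in the data can make the training landscape of a recurrent network benign. The inputs follow a random walk on the hypercube, and the labels are arbitrary and may be noisy. The network is a dense multiplicative recurrent network with symmetric weights, and its loss compares labels at a random time lag. We prove that, at polynomial width, every approximate local minimum of bounded loss predicts almost as well as the best function of bounded Fourier $\ell_1$ norm. Consequently, noisy SGD with batch size one, started at zero and run on all weights at once, learns decision trees, $O(\log d)$-juntas, and sparse polynomials and noisy parities of any degree, in polynomial time. With gradient boosting it learns DNF formulas. The earlier guarantee of Cornacchia, Mikulincer and Mossel concerns juntas and layerwise training. Our results extend to rapidly mixing walks generated by involutions. There we prove that the trained weights contain the group representations on which the labels have large Fourier coefficients.
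\end{abstract}

\section{Introduction}

Many natural Boolean functions are close to a short sum of parities. A learner that chooses its own inputs can find these parities in polynomial time, whatever their degree \cite{GL89,KM93}, and this is the basis of the query algorithms for decision trees and DNF formulas \cite{KM93,Jac97}. Neural networks are trained differently: they watch a stream of data and follow the gradient of a loss. With independent uniform samples, even one parity of high degree defeats gradient descent of limited precision \cite{AS20}. With label noise it is believed to defeat every efficient algorithm.

Data streams, however, often have memory. Cornacchia, Mikulincer and Mossel \cite{CMM26} asked whether gradient methods can profit from it without the help of a problem-specific procedure. They gave a positive answer for $k$-juntas when the inputs follow a random walk on the hypercube. In their analysis, one large gradient step on a temporal-difference loss finds the $k$ relevant coordinates, and a second phase fits a function of those coordinates.

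Selecting coordinates is a limited form of feature learning. A decision tree or a sparse polynomial can depend on every coordinate, and the difficulty is to discover which coordinates belong together. In this work we show that temporal correlations let SGD solve this harder problem too. The proof does not follow the training trajectory. It shows that one fixed loss has no bad local minima, so that no phases, curriculum or special initialization are needed.

\section{Summary of Contributions}

Consider first a parity $f=\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$. Let $s_j(S)=-1$ if $j\in S$, and $s_j(S)=1$ otherwise. If the walk flips the coordinates $j_1,\dots,j_\ell$ between two observations, then the two labels satisfy $yy'=s_{j_1}(S)\cdots s_{j_\ell}(S)$. A recurrent network with one unit computes this product, and the lag $\ell=1$ already determines its weights. For a general target,
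\begin{equation}\label{eq:autocorr}
\E[\,yy'\mid j_1,\dots,j_\ell\,]=\sum_{S\subseteq[d]}\hat f(S)^2\,s_{j_1}(S)\cdots s_{j_\ell}(S).
\end{equation}
Now lag one reveals only the influences of the coordinates. Long lags distinguish all the sets $S$, but their endpoints are nearly independent samples. We therefore use all lags together. We fit \eqref{eq:autocorr}, at a geometrically distributed lag, by the output $b^\top A_{j_\ell}\cdots A_{j_1}b$ of a recurrent network with dense symmetric matrices $A_j$. The same network, with a linear readout, predicts the label of a single input.

Write $\|g\|_A=\sum_S|\hat g(S)|$ for the \emph{spectral norm} of $g$.

\begin{theorem}[Informal]
Let the inputs follow a lazy random walk on $\{\pm1\}^d$, with arbitrary bounded labels. At width $\poly(d,B,1/\varepsilon)$, every approximate local minimum of the training objective with bounded value satisfies
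\[
\E\big[(\NN(x)-y)^2\big]\le\min_{\|g\|_A\le B}\E\big[(g(x)-y)^2\big]+\varepsilon,
\]
where $x$ is uniform. Noisy SGD with batch size one reaches such a point in polynomially many steps.
\end{theorem}

The mechanism is positivity. The coefficients in \eqref{eq:autocorr} are squares, so different frequencies cannot cancel. Suppose the hidden state tracks a large Fourier coefficient over some lags and then loses it. An unused neuron can lower the loss by holding that information for one more flip. This is a direction of negative curvature of inverse polynomial size, whatever the degree of the coefficient. At a local minimum, then, no large coefficient is lost.

Our second contribution describes what the network learns, for a wider class of dynamics. Suppose each step applies one of $d$ involutions of a finite state space, such as a flip of several bits or a swap of two cards. These moves need not commute. We prove that at every approximate local minimum of bounded loss, the matrices $A_j$ contain an approximate copy of the group representation that carries the dominant part of the target (Theorem~\ref{thm:rep}). The learning guarantee extends accordingly (Theorem~\ref{thm:general}). This addresses the question in \cite{CMM26} about dynamics other than single-bit flips.

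\section{Related Works}

\paragraph{Gradient-based learning of Boolean functions.}
The closest work is \cite{CMM26}. It trains a two-layer ReLU network layer by layer, and learns $k$-juntas whose influences are bounded below from $\tilde O_k(d)$ steps of the walk. We cover a much larger class, allow arbitrary labels, and train all weights jointly. In exchange, our network is recurrent and our polynomial is much larger. For independent samples, known guarantees rely on a hierarchy among the Fourier coefficients \cite{ABBBN21,ABM23} or on a designed curriculum \cite{CM23}. SGD can also emulate any efficient learner if that learner is wired into the architecture and the initial weights \cite{AS20}. Our network is dense and starts at zero.

\paragraph{Learning from random walks.}
The model goes back to \cite{AV95,BFH02}. Bshouty, Mossel, O'Donnell and Servedio \cite{BMOS05} used the correlations \eqref{eq:autocorr} to find large coefficients of logarithmic degree, and hence to learn DNF. Arpe and Mossel \cite{AM08} learned juntas agnostically. For coefficients of unrestricted degree, Jackson and Wimmer \cite{JW14} gave a quasi-polynomial algorithm. These algorithms search for the coefficients explicitly and do not train a network.

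\paragraph{Recurrent networks.}
Input-dependent transition matrices appear in second-order and multiplicative recurrent networks \cite{Gil92,SMH11} and in recent state-space models \cite{MPS24}. Mozer and Bachrach \cite{MB90} trained such a network experimentally on a walk through a finite environment. The linear version is a weighted automaton, for which spectral algorithms are available \cite{RLP19}. Hardt, Ma and Recht \cite{HMR18} proved that gradient descent learns certain linear systems with a single transition matrix. Group representations have been found in trained networks \cite{CCN23} and derived from invariance assumptions \cite{MHKS24}. We show that SGD finds them in polynomial time.

\paragraph{Techniques.}
We borrow several ideas. The gradient formulas of Lemma~\ref{lem:grad} are the Wilson conditions of $H_2$ model reduction \cite{Wil70,ZL02}. Testing optimality with an unused unit comes from low-rank optimization \cite{BM03,HV17}. Following a product vector through a growing sequence of low-dimensional subspaces is an algorithmic idea used in \cite{LL22,Bak24}; here the subspace is the one that training happens to produce. That noise drives SGD away from saddle points is well known \cite{Pem90,GHJY15,Jin21}, and we include a proof suited to our moment assumptions. The new ingredient is the landscape analysis of Appendix~\ref{app:rep}.

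\section{Efficient Learning with a Multi-Lag Temporal Loss}\label{sec:results}

\paragraph{Data.}
We use the walk of \cite{CMM26}. Fix $p\in(0,1)$. The initial point is uniform on $\{\pm1\}^d$. Each step flips a uniformly chosen coordinate with probability $p$, and otherwise does nothing. Every visited point $x$ comes with a label $y\in[-1,1]$. Given the trajectory, the labels are independent, and the law of each depends only on the current point. We write $f(x)=\E[y\mid x]$ and assume nothing about $f$. Norms and inner products of functions refer to the uniform measure.

\begin{definition}[Lagged sample]\label{def:sample}
Let $q\in(0,1/2]$. Record the current point $x$ and its label $y$. Draw $\ell\ge0$ with probability $q(1-q)^\ell$ and wait for $\ell$ flips. Let $w=(j_1,\dots,j_\ell)$ list the flipped coordinates, and let $y'$ be the label just after the last flip, with $y'=y$ if $\ell=0$. The lagged sample is $z=(x,y,w,y')$.
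\end{definition}

\paragraph{Architecture and algorithm.}
The parameters are $\theta=(A_1,\dots,A_d,b,c)$, where the $A_j$ are symmetric $m\times m$ matrices and $b,c\in\bR^m$. On a word $w=(j_1,\dots,j_\ell)$ the network computes the hidden state
\[
h(w)=A_{j_\ell}\cdots A_{j_1}b .
\]
An input $x$ is presented as the word $w_x$ that lists, in increasing order, the coordinates with $x_j=-1$. The prediction is
\[
\NN(x;\theta)=c^\top h(w_x).
\]
To keep long products from exploding, we use a weight decay that diverges when an eigenvalue grows slightly beyond $1$ in modulus. Put
\[
R=1+\frac q{20},\qquad \psi(t)=\frac{t^2}{R^2-t^2}.
\]

\begin{definition}[Multi-lag temporal loss]\label{def:loss}
For $\lambda>0$, and for parameters with $\|A_j\|_{\rm op}<R$ for all $j$, let
\[
\cL(\theta;z)=\big(yy'-b^\top h(w)\big)^2+\lambda\sum_{j=1}^d\Tr\psi(A_j)
+\lambda^2\Big[\big(y-\NN(x;\theta)\big)^2+q|c|^2\Big].
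\]
Let $F(\theta)=\E\,\cL(\theta;z)$, where $x$ is uniform. We write $F=F_0+\lambda^2F_1$, where $F_1$ is the expectation of the square bracket.
\end{definition}

For labels in $\{\pm1\}$ the first term equals $(y'-y\,b^\top h(w))^2$. This is the square loss for predicting a later label from an earlier label and the flips between them. As in the temporal-difference loss of \cite{CMM26}, the temporal term is mixed with a pointwise term. Here their weights stay fixed throughout training.

The parameter space carries the Euclidean norm, with the Frobenius norm on matrices. We call $\theta$ a \emph{$\xi$-local minimum} of $F$ if $|\nabla F(\theta)|\le\xi$ and $\nabla^2F(\theta)\succeq-\xi I$.

\begin{algorithm}[t]
\caption{Noisy SGD with the multi-lag temporal loss}\label{alg}
\begin{algorithmic}[1]
\Require Lag parameter $q$, regularization $\lambda$, width $m$, step size $\eta$, step count $N$, spacing $t_0$.
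\State Set $\theta_0=0$.
\For{$k=0,\dots,N-1$}
\State Let the walk run for $t_0$ steps, then collect one lagged sample $z_k$.
\State $\theta_{k+1}\gets\theta_k-\eta\big(\nabla_\theta\cL(\theta_k;z_k)+Z_k\big)$, where $Z_k$ is a standard Gaussian vector.
\EndFor
\State \textbf{Output} $\NN(\cdot\,;\theta_t)$ for a uniformly random $t\in\{0,\dots,N-1\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Main Result.}
A run of Algorithm~\ref{alg} that leaves the domain of the loss counts as a failure.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $B\ge1$ and $\varepsilon,\delta\in(0,1/2)$. Put $n=dB/(\varepsilon\delta)$ and
\begin{equation}\label{eq:params}
q=n^{-C_0},\quad\lambda=q^{C_0},\quad m=\lceil\lambda^{-C_0}\rceil,\quad\eta=m^{-C_0},\quad N=\lceil\eta^{-7/4}\rceil .
\end{equation}
Then, for every law of the labels:
\begin{enumerate}
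\item[(a)] Every $\lambda^3$-local minimum $\theta$ of $F$ with $F(\theta)\le24/\delta$ satisfies
\begin{equation}\label{eq:goal}
\|\NN(\cdot\,;\theta)-f\|_2^2\le\min_{\|g\|_A\le B}\|g-f\|_2^2+\varepsilon .
\end{equation}
\item[(b)] For a suitable $t_0=O_p\big(d^2+d\log(N/\delta)\big)$, the output of Algorithm~\ref{alg} satisfies \eqref{eq:goal} with probability at least $1-\delta$. The expected length of the walk and the expected number of arithmetic operations are polynomial in $n$.
\end{enumerate}
\end{theorem}

The bound on $F$ in (a) is mild, since $F(0)\le2$. A parity has spectral norm $1$. A $k$-junta with values in $[-1,1]$ has spectral norm at most $2^{k/2}$. A decision tree with $s$ leaves labeled in $[-1,1]$ has spectral norm at most $s$, even if its nodes query parities \cite{KM93}. Theorem~\ref{thm:main} applies to all of these, with or without noise.

DNF formulas can have large spectral norm. They are handled by training several networks in turn, each on the gradient of the logistic loss of the sum of the previous ones \cite{Fri01}.

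\begin{corollary}\label{cor:dnf}
Suppose that $y=f(x)\in\{\pm1\}$, and that $fg\ge1$ everywhere for some $g$ with $\|g\|_A\le B$. Then gradient boosting with Algorithm~\ref{alg} as base learner finds a classifier of error at most $\varepsilon$, with probability at least $1-\delta$, in time $\poly(d,B,1/\varepsilon,1/\delta)$.
\end{corollary}

This covers majority votes of $B$ parities, for which the bound in \cite{JW14} is quasi-polynomial. It also covers DNF formulas with $s$ terms: take $g$ to be twice the number of satisfied terms, minus one, and $B=2s+1$.

\begin{remark}[The role of the correlations]
With independent uniform samples, achieving \eqref{eq:goal} for $B=1$ would solve the problem of learning parity with noise. The classical algorithm for that problem takes time $2^{O(d/\log d)}$ \cite{BKW03}, and no polynomial algorithm is believed to exist.
\end{remark}

\paragraph{Ideas of the proof:}
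Cut a word into a prefix and a suffix. Because the lag is geometric, summing over all cuts makes the two parts independent. The derivatives of the temporal loss are therefore expressed through two kernels on pairs of words, one for the target and one for the network. Both are positive semidefinite.

The first step shows that the regularizer exerts almost no force at a stationary point. This needs an argument, since training could conceivably stall against the constraint $\|A_j\|_{\rm op}<R$. We prove a maximum principle that excludes this. It uses the fact that the true dynamics act by contractions, while $R>1$.

The second step uses the Hessian. Weight decay leaves some direction of a wide network almost unused. Connecting that direction to the others shows that the kernel of the network dominates the kernel of the target on all features that are one step away from the current hidden state.

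The third step is a contraction argument. Let $E$ be the error with which the hidden state represents a heavy parity of the word. A word is either empty or a shorter word followed by a letter, so the one-step features represent the parity with error $\sqrt{1-q}\,E$. By domination, the hidden state does almost as well as these features. Hence $E\le\sqrt{1-q}\,E$ up to a small error, and $E$ is small.

\section{Beyond Single-Bit Flips}\label{sec:general}

Let $\cX$ be a finite set with at least two points. Let $\sigma_1,\dots,\sigma_d$ be involutions of $\cX$ that generate a transitive group $\cG$. The walk starts at a uniform point. With probability $p$, each step applies a uniformly chosen $\sigma_j$, and the learner sees which move was made. Let $\gap\in(0,2]$ be one minus the second largest eigenvalue of the simple random walk on $\cG$ with these generators.

Fix a base point $x_*$. An input $x$ is presented as a word $w_x$, of length at most $D$, whose moves carry $x$ to $x_*$. The samples, network, loss and algorithm are unchanged. For the hypercube, $\gap=2/d$ and $D=d$. For $k$ cards shuffled by random transpositions, $\gap=2/(k-1)$ and $D=k-1$.

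The moves act on $L^2(\cX)$ by the symmetric orthogonal maps $\pi_jg=g\circ\sigma_j$. We write $\pi(w)=\pi_{j_\ell}\cdots\pi_{j_1}$. For a function $g$, define
\[
\Sigma_g=\E_{\sigma\in\cG}\big[(g\circ\sigma)\otimes(g\circ\sigma)\big],\qquad\|g\|_A=\Tr\Sigma_g^{1/2}.
\]
On the hypercube, $\Sigma_g$ has eigenvectors $\chi_S$ and eigenvalues $\hat g(S)^2$, so this is the spectral norm. In general $\Tr\Sigma_g=\|g\|_2^2$. Thus $\|g\|_A\le\sqrt k\,\|g\|_2$ whenever the translates of $g$ span a space of dimension $k$.

\begin{definition}[Heavy subspace]
For $\tau\in(0,1)$, let $U=U_\tau$ be the sum of the eigenspaces of $\Sigma_f$ with eigenvalue at least $\tau^2$. Let $f_U$ be the orthogonal projection of $f$ onto $U$.
\end{definition}

The operator $\Sigma_f$ commutes with every $\pi_j$. So $U$ is a representation of $\cG$, and $\dim U\le\tau^{-2}$.

\begin{theorem}[Local minima contain the heavy representations]\label{thm:rep}
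There is an absolute constant $C_1$ with the following property. Let $\tau,\varepsilon\in(0,1)$ and $K\ge2$, and suppose that
\[
q\le\big(d+D+K+\tau^{-1}+\varepsilon^{-1}+\gap^{-1}\big)^{-C_1},\qquad\lambda\le q^{C_1},\qquad m\ge\lambda^{-C_1}.
\]
Let $(A,b)$ be a $\frac\lambda2$-local minimum of $F_0$ with $F_0(A,b)\le K$. Then there is a linear map $V:U\to\bR^m$ such that, for every $j$ and every word $w$ of length at most $D$,
\[
\|V^\top V-I\|_{\rm op}\le\varepsilon,\qquad\|A_jV-V\pi_j\|_{\rm op}\le\varepsilon,\qquad\|V^\top h(w)-\pi(w)f_U\|_2\le\varepsilon .
\]
\end{theorem}

On the hypercube this says that each set $S$ with $|\hat f(S)|\ge\tau$ has its own direction $v_S=V\chi_S$ in the hidden space. It is an approximate common eigenvector of the $A_j$, with eigenvalues $s_j(S)$. Moreover, $v_S^\top h(w_x)$ is within $\varepsilon$ of $\hat f(S)\chi_S(x)$ at \emph{every} input $x$.

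\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} holds in the setting of this section, with
\[
n=\frac{dDB}{\varepsilon\delta\,\gap},\qquad t_0=O_p\Big(\frac1\gap\log\frac{|\cX|N}{\delta}\Big),
\]
and with cost polynomial in $n$ and $\log|\cX|$.
\end{theorem}

\section{Conclusion}

On random-walk data, plain local search on one loss learns what the Kushilevitz--Mansour algorithm learns with membership queries. Two properties of the dynamics drive the proof. Each move is its own inverse, which makes the label correlations a positive kernel. Rapid mixing then separates the frequencies.

The result has limits. The exponents in \eqref{eq:params} are very large, so for juntas of constant size the bound of \cite{CMM26} is far better. The proof uses symmetric multiplicative weights, a spectral regularizer and injected noise. It does not cover feed-forward ReLU networks trained with a pointwise loss. It would be interesting to know whether such networks can learn the same classes from a random walk.

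\appendix

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

Throughout, $\gamma=1-q$, and $\E_j$ is the average over $j\in[d]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the norm of a vector in any Hilbert space. The letter $C$ denotes a quantity bounded by $q^{-O(1)}$, which may change from line to line. Every exponent $O(1)$ is absolute and independent of $C_1$. In particular, $C$ absorbs $d$, $D$, $K$ and $1/\tau$, but depends on neither $\lambda$ nor $m$. Note that
\begin{equation}\label{eq:stable}
\gamma R^2\le\gamma R^8\le e^{-q/2}.
\end{equation}

\subsection{The population loss and its gradient}

The word in a lagged sample has law $\nu(w)=q(\gamma/d)^{|w|}$. This law is invariant under the reversal $w\mapsto\bar w$. For words $u,v$ and a letter $j$,
\begin{equation}\label{eq:split}
\nu(uv)=\frac1q\,\nu(u)\nu(v),\qquad\nu(ujv)=\frac{\gamma}{dq}\,\nu(u)\nu(v).
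\end{equation}

If $w$ carries $x$ to $x'$, then $(\pi(w)f)(x')=f(x)$, because the moves are involutions. Hence $\E[yy'\mid w]=\ip f{\pi(w)f}$ for nonempty $w$. For the empty word $\emptyset$, the value is $\E y^2$. To treat both cases together, let $\cH=L^2(\cX)\oplus\bR$, extend each $\pi_j$ by zero on the second summand, and put
\[
\tilde f=\Big(f,\sqrt{\E y^2-\|f\|_2^2}\Big),\qquad G(w)=\ip{\tilde f}{\pi(w)\tilde f},\qquad M(w)=b^\top h(w).
\]
The $\pi_j$ are symmetric contractions of $\cH$, they are orthogonal on $U$, and $|\tilde f|\le1$. Up to a nonnegative additive constant,
\[
F_0=\sum_w\nu(w)\big(G(w)-M(w)\big)^2+\lambda\sum_j\Tr\psi(A_j).
\]
So $F_0\le K$ implies
\begin{equation}\label{eq:apriori}
\sum_j\|A_j\|_F^2\le\frac{2K}\lambda,\qquad\|A_j\|\le R-\frac\lambda{3K},\qquad|b|^2\le2\sqrt{K/q}.
\end{equation}
The first two bounds come from the regularizer and the third from the empty word.

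\begin{lemma}[Smoothness]\label{lem:smooth}
Let $\cN$ be the convex set where $\|A_j\|\le R-\lambda^2$ and $\|A_j\|_F,|b|,|c|\le\lambda^{-2}$ for all $j$. On $\cN$, the derivatives of $F_0$ and $F$ of orders one to three have norm at most $\lambda^{-O(1)}$, and $\E|\nabla\cL(\theta;z)|^4\le\lambda^{-O(1)}$. These bounds do not depend on $m$.
\end{lemma}

\begin{proof}
For $|w|=\ell$, the output $M(w)$ is a product of $\ell+2$ factors, each linear in $\theta$. Its $k$-th derivative has norm at most $(\ell+2)^kR^\ell(1+|b|)^2$. By \eqref{eq:stable}, $\sum_w\nu(w)(|w|+2)^4R^{8|w|}\le C$. This bounds the temporal term and justifies differentiating under the sum. In the same way, since $R^D\le2$, the pointwise term has derivatives bounded by a polynomial in $D$, $|b|$ and $|c|$.

The gradient of $\Tr\psi(A)$ is $2R^2A(R^2-A^2)^{-2}$. For the higher derivatives, write
\[
\psi(A)=\tfrac R2\big[(R-A)^{-1}+(R+A)^{-1}\big]-I .
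\]
For $k\ge2$, the $k$-th derivative of $\Tr(R\mp A)^{-1}$ in a direction $\Delta$ is at most $k!\,\lambda^{-2(k+1)}\|\Delta\|_F^k$ in modulus.
\end{proof}

\paragraph{An unused direction.}
By \eqref{eq:apriori}, some unit vector $e\perp b$ satisfies $\sum_j|A_je|^2\le2K/(\lambda(m-1))$. Replace each $A_j$ by $(I-ee^\top)A_j(I-ee^\top)$. This preserves \eqref{eq:apriori} and moves the parameters by at most $C/\sqrt{\lambda m}\le\lambda$. By Lemma~\ref{lem:smooth}, the gradient and Hessian of $F_0$ change by at most $\lambda^{-O(1)}/\sqrt m\le\lambda/2$. Until the end of Section~\ref{sec:finish} we work with the modified point. Thus
\begin{equation}\label{eq:standing}
(A,b)\text{ is a $\lambda$-local minimum of $F_0$ that satisfies \eqref{eq:apriori}},\qquad b\perp e,\qquad A_je=0\ \text{ for all }j.
\end{equation}

\paragraph{Gram matrices.}
Define $T:L^2(\nu)\to\cH$ and $H:L^2(\nu)\to\bR^m$ by
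\[
T\varphi=\sum_u\nu(u)\varphi(u)\,\pi(u)\tilde f,\qquad H\varphi=\sum_u\nu(u)\varphi(u)\,h(u).
\]
Then $\|T\|_F\le1$ and $\|H\|_F\le C$. Put $X=TH^\top$ and $P=HH^\top$. Separating the last letter of $u$ gives
\begin{equation}\label{eq:stein}
X=q\,\tilde fb^\top+\gamma\,\E_j\,\pi_jXA_j,\qquad P=q\,bb^\top+\gamma\,\E_j\,A_jPA_j .
\end{equation}
Finally, let
\[
\Gamma_0=X^\top\tilde f-Pb,\qquad\Gamma_j=X^\top\pi_jX-PA_jP,\qquad\Theta=X^\top X-P^2 .
\]

\begin{lemma}\label{lem:grad}
We have
\[
\nabla_bF_0=-4\Gamma_0,\qquad\nabla_{A_j}F_0=-\frac{2\gamma}{dq}\Gamma_j+\lambda\psi'(A_j),\qquad\Theta=q\,\Gamma_0b^\top+\gamma\,\E_j\,\Gamma_jA_j .
\]
\end{lemma}

\begin{proof}
The gradient of $M(w)$ in $b$ is $h(w)+h(\bar w)$. Since $\nu$, $G$ and $M$ are invariant under reversal, $\nabla_bF_0=-4\sum_w\nu(w)(G-M)(w)h(w)=-4\Gamma_0$.

When $A_j$ moves in a symmetric direction $\Delta$, the derivative of $M(w)$ is $\sum_{w=ujv}h(\bar v)^\top\Delta\,h(u)$. Moreover,
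\[
(G-M)(ujv)=\ip{\pi(\bar v)\tilde f}{\pi_j\pi(u)\tilde f}-h(\bar v)^\top A_jh(u).
\]
Summing over $u$ and $v$ with \eqref{eq:split} gives the second formula. For the third, multiply the two identities in \eqref{eq:stein} on the left by $X^\top$ and by $P$, respectively, and subtract.
\end{proof}

\subsection{First-order conditions: a maximum principle}

\begin{lemma}\label{lem:max}
Under \eqref{eq:standing}, each of $|\Gamma_0|$, $\|\Gamma_j\|_F$ and $\|\Theta\|_F$ is at most $C\lambda^{1/10}$. Also, $\lambda\psi'(t)/t\le C\lambda^{1/10}$ for every eigenvalue $t$ of every $A_j$, where $\psi'(t)/t$ means $2R^2/(R^2-t^2)^2$.
\end{lemma}

\begin{proof}
Let $r=1+q/40$. Call an eigenvalue $t$ of $A_j$ \emph{outer} if $|t|>r$. For the other eigenvalues, $\psi'(t)/t\le C$. Let $O_j$ act as $\sgn t$ on the outer eigenspaces of $A_j$ and as zero elsewhere. Put
\[
\lambda'=\frac{\lambda dq}{2\gamma},\qquad\Lambda_j=\lambda'\psi'(A_j)O_j^2,\qquad\Theta_0=\gamma\,\E_j\,\Lambda_jA_j .
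\]
The matrix absolute value of $\Lambda_j$ is $|\Lambda_j|=\Lambda_jO_j$. We have $\Lambda_jA_j\succeq|\Lambda_j|$, so $\Theta_0\succeq0$. Our goal is to bound $\Tr|\Lambda_j|$.

By Lemma~\ref{lem:grad}, $|\Gamma_0|\le\lambda$ and $\Gamma_j=\lambda'\psi'(A_j)+E_j$ with $\|E_j\|_F\le C\lambda$. Also $\|O_j\|_F\le\|A_j\|_F\le C/\sqrt\lambda$ and $(\Gamma_j-\Lambda_j)O_j=E_jO_j$. Hence
\begin{equation}\label{eq:errors}
\|\Gamma_j-\Lambda_j\|_F\le C\sqrt\lambda,\qquad\|\Theta-\Theta_0\|_F\le C\sqrt\lambda,\qquad\|(\Gamma_j-\Lambda_j)O_j\|_1\le C\sqrt\lambda .
\end{equation}
Since $\|\Gamma_j\|_F\le C$, it follows that $\|\Lambda_j\|_F\le C$. Let $\kappa=\lambda^{1/5}$, $Z=(P+\kappa I)^{-1}$ and $Y=\kappa Z$. Then $0\preceq Y\preceq I$ and $PZ=I-Y$. We estimate $\E_j\Tr(\Lambda_jZ\Lambda_jZ)$ from both sides.

\emph{Lower bound.} By \eqref{eq:stein} and \eqref{eq:stable}, $\gamma\,\E_jA_jZ^{-1}A_j\preceq Z^{-1}$. Put $a=\Tr(\Theta_0Z\Theta_0Z)$. The Cauchy--Schwarz inequality gives
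\begin{align*}
a&=\gamma\,\E_j\Tr\Big[\big(Z^{1/2}\Lambda_jZ^{1/2}\big)\big(Z^{-1/2}A_jZ\Theta_0Z^{1/2}\big)\Big]\\
&\le\big(\gamma\,\E_j\Tr(\Lambda_jZ\Lambda_jZ)\big)^{1/2}\big(\gamma\,\E_j\|Z^{-1/2}A_jZ\Theta_0Z^{1/2}\|_F^2\big)^{1/2},
\end{align*}
and the last factor is at most $\sqrt a$. Therefore
\begin{equation}\label{eq:lower}
\E_j\Tr(\Lambda_jZ\Lambda_jZ)\ge a/\gamma .
\end{equation}

\emph{Upper bound.} Let $v$ be a unit eigenvector of $A_j$ with outer eigenvalue $t$, and let $s=\sgn t$. Since $\pi_j$ is a contraction, $sX^\top\pi_jX\preceq X^\top X=\Theta+P^2$. Thus
\[
s\,v^\top Z\Gamma_jZv\le v^\top Z\Theta Zv+(v-Yv)^\top(I-sA_j)(v-Yv).
\]
The last term equals
\[
-(|t|-1)+2(|t|-1)\,v^\top Yv+(Yv)^\top(I-sA_j)(Yv),
\]
which is at most $-(r-1)+3\,v^\top Yv$. Multiply by $\lambda'|\psi'(t)|$ and sum over an orthonormal basis of outer eigenvectors. This gives
\[
\Tr(\Lambda_jZ\Gamma_jZ)\le\Tr(|\Lambda_j|Z\Theta Z)-(r-1)\Tr|\Lambda_j|+3\Tr(Y|\Lambda_j|).
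\]
By \eqref{eq:errors}, replacing $\Gamma_j$ by $\Lambda_j$ and $\Theta$ by $\Theta_0$ costs at most $C\sqrt\lambda/\kappa^2$. Since $Z\Theta_0Z\succeq0$,
\[
\E_j\Tr(|\Lambda_j|Z\Theta_0Z)\le\E_j\Tr(\Lambda_jA_jZ\Theta_0Z)=a/\gamma .
\]
Average over $j$ and compare with \eqref{eq:lower}. The terms $a/\gamma$ cancel, leaving
\begin{equation}\label{eq:cancel}
(r-1)\,\E_j\Tr|\Lambda_j|\le3\,\E_j\Tr(Y|\Lambda_j|)+C\sqrt\lambda/\kappa^2 .
\end{equation}

\emph{The remaining term.} We have $\|H^\top Y\|^2=\|YPY\|\le\kappa$. So $\|XY\|_F\le\sqrt\kappa$ and $\|PY\|_F\le C\sqrt\kappa$. Consequently
\[
\|Y\Gamma_j\|_1\le\|XY\|_F\|X\|_F+R\|PY\|_F\|P\|_F\le C\sqrt\kappa .
\]
By \eqref{eq:errors}, $\Tr(Y|\Lambda_j|)=\Tr(Y\Lambda_jO_j)\le C\sqrt\kappa+C\sqrt\lambda$. Now \eqref{eq:cancel} yields $\Tr|\Lambda_j|\le C\lambda^{1/10}$ for each $j$. This bounds $\lambda\psi'(t)/t$ for outer $t$, and \eqref{eq:errors} gives the other claims.
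\end{proof}

\subsection{Second-order conditions: adding one neuron}

Let $\beta=(\beta_0,\beta_1,\dots,\beta_d)$, with $\beta_0\in\bR$ and $\beta_j\in e^\perp$. Define the one-step feature $\varphi_\beta\in L^2(\nu)$ by
\[
\varphi_\beta(\emptyset)=\beta_0,\qquad\varphi_\beta(uj)=\beta_j^\top h(u).
\]

\begin{lemma}\label{lem:dominate}
Under \eqref{eq:standing}, $\ |T\varphi_\beta|^2\le|H\varphi_\beta|^2+C\lambda^{1/10}|\beta|^2$ for every such $\beta$.
\end{lemma}

\begin{proof}
Consider the line
\[
b(s)=b+s\beta_0e,\qquad A_j(s)=A_j+s\big(e\beta_j^\top+\beta_je^\top\big).
\]
Expand the output $M_s(w)$ by inserting $I=ee^\top+(I-ee^\top)$ at each of the $|w|+1$ cuts of $w$. Since $e^\top A_j(s)e=0$, the factor $ee^\top$ cannot occur at two adjacent cuts. So each occurrence contributes a factor $s^2$, and
\[
M_s(w)=M(w)+s^2\sum_{w=uv}\varphi_\beta(u)\varphi_\beta(\bar v)+O(s^4).
\]
We also have $(G-M)(uv)=\ip{\pi(\bar v)\tilde f}{\pi(u)\tilde f}-h(\bar v)^\top h(u)$. By \eqref{eq:split}, the second derivative of the temporal term at $s=0$ is
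\[
-\frac4q\sum_{u,v}\nu(u)\nu(v)\,(G-M)(uv)\,\varphi_\beta(u)\varphi_\beta(\bar v)=-\frac4q\big(|T\varphi_\beta|^2-|H\varphi_\beta|^2\big).
\]
In an eigenbasis of a symmetric matrix $A$ with eigenvalues $t_i$, the second derivative of $\Tr\psi(A)$ in a direction $\Delta$ is
\[
\sum_{i,k}\frac{\psi'(t_i)-\psi'(t_k)}{t_i-t_k}\,\Delta_{ik}^2,
\]
where the quotient means $\psi''(t_i)$ if $t_i=t_k$. Take an eigenbasis of $A_j$ that contains $e$, whose eigenvalue is $0$. Only the quotients $\psi'(t_i)/t_i$ then appear. By Lemma~\ref{lem:max}, the regularizer has second derivative at most $C\lambda^{1/10}|\beta|^2$. By \eqref{eq:standing}, the two second derivatives sum to at least $-2\lambda|\beta|^2$. This proves the claim.
\end{proof}

\subsection{The hidden state spans the heavy subspace}

Let $\Phi:U\to L^2(\nu)$ be the restriction of $T^\top$, so that $(\Phi g)(u)=\ip g{\pi(u)\tilde f}$.

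\begin{proposition}\label{prop:span}
Under \eqref{eq:standing}, there is a contraction $V_0:U\to\bR^m$ with $\|\Phi-H^\top V_0\|_F\le C\lambda^{1/40}$.
\end{proposition}

\begin{proof}
Put $\vartheta=\lambda^{1/20}$. Let $\Pi$ be the spectral projection of $H^\top H$ onto the eigenvalues that are at least $\vartheta$. Then $\|(I-\Pi)H^\top\|\le\sqrt\vartheta$.

For $\varphi\in L^2(\nu)$, write $\varphi_j(u)=\varphi(uj)$. Then $|\varphi|^2=q\,\varphi(\emptyset)^2+\gamma\,\E_j|\varphi_j|^2$. Let $\Pi_+$ be the orthogonal projection that keeps $\varphi(\emptyset)$ and replaces each $\varphi_j$ by $\Pi\varphi_j$.

Observe that $(\Phi g)_j=\Phi\pi_jg$ and $(H^\top v)_j=H^\top A_jv$. Since $\pi_j$ is orthogonal on $U$, and $\gamma R^2\le1$, we get
\begin{equation}\label{eq:onestep}
\|(I-\Pi_+)\Phi\|_F=\sqrt\gamma\,\|(I-\Pi)\Phi\|_F,\qquad\|(I-\Pi_+)H^\top\|\le\sqrt\vartheta .
\end{equation}

If $\varphi$ lies in the range of $\Pi_+$, then $\varphi_j=H^\top\beta_j$ for some $\beta_j$ in the range of $H$ with $|\beta_j|^2\le|\varphi_j|^2/\vartheta$. The range of $H$ is orthogonal to $e$. So $\varphi=\varphi_\beta$ with $|\beta|^2\le C|\varphi|^2/\vartheta$. Lemma~\ref{lem:dominate} now gives, for every $\varphi\in L^2(\nu)$,
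\[
|\Phi^\top\Pi_+\varphi|^2\le|T\Pi_+\varphi|^2\le|H\Pi_+\varphi|^2+\omega^2|\varphi|^2,\qquad\text{where }\omega=C\sqrt\vartheta .
\]
Hence the map $(H\Pi_+\varphi,\omega\varphi)\mapsto\Phi^\top\Pi_+\varphi$ extends to a contraction from $\bR^m\oplus L^2(\nu)$ to $U$. Taking adjoints, we obtain contractions $V_0$ and $V_1$ with
\[
\Pi_+\Phi=\Pi_+H^\top V_0+\omega V_1 .
\]
Let $E=\|\Phi-H^\top V_0\|_F$. Since $\dim U\le\tau^{-2}\le C$, the last display and \eqref{eq:onestep} give
\[
E\le\sqrt\gamma\,\|(I-\Pi)\Phi\|_F+C\sqrt\vartheta .
\]
On the other hand,
\[
\|(I-\Pi)\Phi\|_F\le E+\|(I-\Pi)H^\top V_0\|_F\le E+C\sqrt\vartheta .
\]
Thus $(1-\sqrt\gamma)E\le C\sqrt\vartheta$. Since $1-\sqrt\gamma\ge q/2$, the proposition follows.
\end{proof}

\subsection{Finishing the Proof}\label{sec:finish}

Here we use mixing. The group $\cG$ acts orthogonally, by conjugation, on the operators on $L^2(\cX)$. The projection of $f\otimes f$ onto the invariant operators is $\Sigma_f$. On the orthogonal complement of the invariant operators, the map $\mathcal P(Q)=\E_j\pi_jQ\pi_j$ has spectrum in $[-1,1-\gap]$, because the regular representation contains every irreducible one. Therefore
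\[
\sum_u\nu(u)\,\pi(u)f\otimes\pi(u)f=q(I-\gamma\mathcal P)^{-1}(f\otimes f)
\]
is within $q/(\gamma\,\gap)$ of $\Sigma_f$. Replacing $f$ by $\tilde f$ changes only the term $u=\emptyset$, by at most $q$ in operator norm. Hence
\begin{equation}\label{eq:mix}
\|TT^\top-\Sigma_f\|\le4q/\gap .
\end{equation}

Put $\rho=5q/(\tau^2\gap)$, so that $q\le\rho\le1$. Define
\[
W=V_0\,(\Sigma_f|_U)^{-1},\qquad V=PW,
\]
and note that $\|W\|\le\tau^{-2}$. We have $XV_0=TH^\top V_0$ and $T\Phi=TT^\top|_U$. For large $C_1$, Proposition~\ref{prop:span} and \eqref{eq:mix} show that $XW$ is within $\rho$ of the inclusion $U\to\cH$. By the definitions of $\Theta$, $\Gamma_j$ and $\Gamma_0$,
\begin{align*}
V^\top V&=(XW)^\top XW-W^\top\Theta W,\\
V^\top A_jV&=(XW)^\top\pi_jXW-W^\top\Gamma_jW,\\
V^\top b&=(XW)^\top\tilde f-W^\top\Gamma_0 .
\end{align*}
By Lemma~\ref{lem:max}, these are within $4\rho$ of $I$, of $\pi_j|_U$ and of $f_U$, respectively. So for a unit vector $g\in U$,
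\[
|A_jVg-V\pi_jg|^2\le(R^2+1)(1+4\rho)-2(1-4\rho)\le18\rho .
\]
Now return to the original matrices, which differ from the modified ones by at most $\lambda$. They satisfy $\|A_jV-V\pi_j\|\le5\sqrt\rho$. Their hidden states obey
\[
V^\top h(uj)=\pi_jV^\top h(u)+(A_jV-V\pi_j)^\top h(u).
\]
Hence, for $|w|\le D$,
\[
\|V^\top h(w)-\pi(w)f_U\|_2\le4\rho+5\sqrt\rho\,DR^D|b| .
\]
By \eqref{eq:apriori}, this is $O\big(DK^{1/4}q^{1/4}/(\tau\sqrt\gap)\big)$. All three errors are therefore at most $\varepsilon$ when $C_1$ is large. \qed

\section{Noisy SGD finds approximate local minima}

We write $\E_k$ for the conditional expectation given the history up to $\theta_k$.

\begin{lemma}\label{lem:sgd}
There is an absolute constant $C_2$ with the following property. Let $L\ge1$ and $\xi,\delta\in(0,1)$. Let $F\ge0$ be defined on an open subset of a Euclidean space, and put $\cK=\{F\le12/\delta\}$. Assume that $F$ is defined and three times continuously differentiable within distance $1/L$ of $\cK$, and that its first three derivatives have norm at most $L$ there. Let $F(\theta_0)\le2$ and $\theta_{k+1}=\theta_k-\eta\hat g_k$. Suppose that, whenever $\theta_k\in\cK$,
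\[
\E_k\hat g_k=\nabla F(\theta_k),\qquad\E_k|\hat g_k|^4\le L^4,\qquad\mathrm{Cov}_k(\hat g_k)\succeq I .
\]
Let $\eta\le(\delta\xi/(2L))^{C_2}$ and $N=\lceil\eta^{-7/4}\rceil$. Let $t$ be uniform on $\{0,\dots,N-1\}$ and independent of the iterates. Then, with probability at least $1-\delta$, the points $\theta_0,\dots,\theta_N$ lie in $\cK$ and $\theta_t$ is a $\xi$-local minimum.
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ hides a fixed polynomial in $L$, $1/\xi$ and $\log(1/\eta)$. Call a step \emph{long} if its length exceeds $1/L$. Let $k_*$ be the first index whose iterate lies outside $\cK$ or was reached by a long step. Put $g_k=\nabla F(\theta_k)$ for $k<k_*$, and $g_k=0$ otherwise.

\emph{Confinement and small gradients.} Let $J_k=F(\theta_{k\wedge k_*})$, except that $J_k=0$ for $k\ge k_*$ if $\theta_{k_*}$ was reached by a long step. For $k<k_*$ we have $\E_k[\,|\hat g_k|;\ \eta|\hat g_k|>1/L\,]\le\eta L^3$. So Taylor's formula gives, for all $k$,
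\[
\E_kJ_{k+1}\le J_k-\eta|g_k|^2+2L^4\eta^2 .
\]
Over $2N$ steps the last term sums to at most $1$. By the maximal inequality for nonnegative supermartingales, $\pr(\max_{k\le2N}J_k>12/\delta)\le\delta/4$. The probability of stopping at a long step by time $2N$ is at most $2N\eta^4L^8$. Thus $\pr(k_*\le2N)\le\delta/2$. Summing the same inequality gives $\sum_{k<2N}\E|g_k|^2\le3/\eta$, and so
\begin{equation}\label{eq:smallgrad}
\E|g_{t+i}|^2\le3\eta^{3/4}\qquad(0\le i\le N).
\end{equation}
In particular, $\pr(|g_t|>\xi)\le\delta/4$.

\emph{Negative curvature.} Let $\mathcal B$ be the event that $t<k_*$ and that $\nabla^2F(\theta_t)$ has an eigenvalue $-\omega<-\xi$. On $\mathcal B$, let $v$ be a corresponding unit eigenvector. It remains to prove $\pr(\mathcal B)\le\delta/4$.

Let $n_0=\lceil2\log(1/\eta)/(\eta\xi)\rceil\le N$. For $t\le k<k_*$, put
\[
\zeta_k=\hat g_k-g_k,\qquad\Delta_k=\nabla^2F(\theta_k)-\nabla^2F(\theta_t).
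\]
For $k\ge k_*$, put $\Delta_k=0$ and let $\zeta_k$ be a fresh standard Gaussian vector. Before $k_*$ we have $\|\Delta_k\|\le2L^2|\theta_k-\theta_t|$. Split $\theta_k-\theta_t$ into its drift and its martingale part, and use \eqref{eq:smallgrad}. This gives
\begin{equation}\label{eq:hessmove}
\E\|\Delta_{t+i}\|^2\lesssim(\eta n_0)^2\eta^{3/4}+\eta^2n_0\lesssim\eta^{3/4}\qquad(0\le i\le n_0).
\end{equation}

On $\mathcal B$, Taylor's formula for the gradient gives, for $t\le k<k_*-1$,
\[
v^\top g_{k+1}=(1+\eta\omega)\,v^\top g_k+\eta\omega\,v^\top\zeta_k-\eta\,v^\top\Delta_k(g_k+\zeta_k)+r_k,\qquad|r_k|\le L\eta^2|\hat g_k|^2 .
\]
Set $r_k=0$ for larger $k$, and let $a_i=(1+\eta\omega)^{-i-1}$. Unrolling the recursion shows that $Q=Q'$ on $\mathcal B\cap\{k_*>t+n_0\}$, where
\begin{align*}
Q&=v^\top g_t+\eta\omega\sum_{i<n_0}a_i\,v^\top\zeta_{t+i},\\
Q'&=a_{n_0-1}\,v^\top g_{t+n_0}+\sum_{i<n_0}a_i\Big(\eta\,v^\top\Delta_{t+i}\,g_{t+i}+\eta\,v^\top\Delta_{t+i}\,\zeta_{t+i}-r_{t+i}\Big).
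\end{align*}
We have $a_i\le1$ and $a_{n_0-1}\le\eta$. The terms $a_iv^\top\Delta_{t+i}\zeta_{t+i}$ are martingale differences. So \eqref{eq:smallgrad} and \eqref{eq:hessmove} give
\[
\E[\,|Q'|;\mathcal B\,]\lesssim\eta+\eta n_0\,\eta^{3/4}+\eta\sqrt{n_0\,\eta^{3/4}}+n_0\eta^2\lesssim\eta^{3/4}.
\]

Now condition on $t$ and on a history up to $\theta_t$ that lies in $\mathcal B$. Then $Q$ is a constant plus a martingale. Put $s^2=(v^\top g_t)^2+\eta^2\omega^2\sum_{i<n_0}a_i^2$. Since $a_i\ge\exp(-1)$ for $i+1\le1/(\eta\omega)$, we have $s^2\ge\eta\xi/15$. By the covariance assumption, the conditional second moment of $Q$ is at least $s^2$. By Burkholder's inequality, its conditional fourth moment is $O(L^4s^4)$. The Paley--Zygmund inequality then gives $|Q|\ge s/2$ with conditional probability $\Omega(L^{-4})$. Consequently,
\[
\pr(\mathcal B)\lesssim\pr(t<k_*\le t+n_0)+\pr\Big(\mathcal B,\ |Q'|\ge\sqrt{\eta\xi/60}\Big)\lesssim\frac{n_0}N+\eta^{1/4}\lesssim\eta^{1/4}.
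\]
This is at most $\delta/4$ when $C_2$ is large.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general} and of Corollary~\ref{cor:dnf}}

We prove the two theorems together. Let
\[
\tau=\frac\varepsilon{6B},\qquad\varepsilon_1=\frac{\varepsilon\tau}9,\qquad K=\frac{24}\delta .
\]
For large $C_0$, the parameters \eqref{eq:params} satisfy the hypotheses of Theorem~\ref{thm:rep} with accuracy $\varepsilon_1$, and $q\le\varepsilon\tau^2/15$.

\begin{proof}[Proof of part (a)]
The function $F_1$ is $2q$-strongly convex in $c$, and $|\nabla_cF_1|\le\lambda^3/\lambda^2\le q$. Hence
\begin{equation}\label{eq:readout}
F_1(A,b,c)\le\min_{c'}F_1(A,b,c')+q/4 .
\end{equation}
Taking $c'=0$ gives $|c|^2\le2/q$. Together with \eqref{eq:apriori}, this bounds the gradient and the Hessian of $F_1$ by $q^{-O(1)}$. Since $\lambda^3+\lambda^2q^{-O(1)}\le\lambda/2$, the point $(A,b)$ is a $\frac\lambda2$-local minimum of $F_0$. Let $V$ be the map given by Theorem~\ref{thm:rep}.

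Let $k_x\in U$ represent evaluation at $x$ on $U$. Since $U$ is invariant and $\cG$ is transitive, $\|k_x\|_2$ does not depend on $x$. The average of its square is $\dim U$, so $\|k_x\|_2\le1/\tau$. Put $c'=Vk_{x_*}$. Then $|c'|\le2/\tau$. Because $(\pi(w_x)f_U)(x_*)=f_U(x)$, we have
\[
|c'^\top h(w_x)-f_U(x)|\le\varepsilon_1/\tau\qquad\text{for every }x .
\]
Use this $c'$ in \eqref{eq:readout}, and subtract $\E(y-f(x))^2$ from both sides. We obtain
\[
\|\NN-f\|_2^2\le\|f-f_U\|_2^2+\frac{3\varepsilon_1}\tau+\frac{4q}{\tau^2}+\frac q4\le\|f-f_U\|_2^2+\frac{2\varepsilon}3 .
\]

It remains to compare $f_U$ with any $g$ that satisfies $\|g\|_A\le B$. Define $T_g:L^2(\cG)\to L^2(\cX)$ by $T_g\varphi=\E_\sigma[\varphi(\sigma)\,g\circ\sigma]$. Then $T_gT_g^\top=\Sigma_g$, so $\|T_g\|_1=\|g\|_A$. Since $U$ is invariant, $T_{f-f_U}$ is $T_f$ followed by the projection onto $U^\perp$, and its operator norm is at most $\tau$. Thus
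\[
\ip{f-f_U}g=\Tr\big(T_{f-f_U}^\top T_g\big)\le\tau B .
\]
Projecting $f-g$ onto $U^\perp$ gives $\|f-g\|_2^2\ge\|f-f_U\|_2^2-2\tau B$. Since $2\tau B=\varepsilon/3$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of part (b)]
The nontrivial eigenvalues of the lazy walk on $\cX$ lie in $[1-2p,\,1-p\,\gap]$. So, given the past, the position after $t_0$ steps is within $\delta/(2N)$ of uniform in total variation. At a cost of $\delta/2$ in probability, we may assume that the $z_k$ are independent and have uniform starting points.

Apply Lemma~\ref{lem:sgd} with $\xi=\lambda^3$, with $\delta/2$ in place of $\delta$, and with $\hat g_k=\nabla\cL(\theta_k;z_k)+Z_k$. We have $F(0)\le2$. On $\{F\le K\}$, the bounds \eqref{eq:apriori} hold and $|c|^2\le K/(q\lambda^2)$. So the $\lambda^2$-neighborhood of this set lies in the set $\cN$ of Lemma~\ref{lem:smooth}. The parameter space has dimension at most $dm^2+2m$, and $Z_k$ supplies the lower bound on the covariance. All the hypotheses therefore hold with $L=m^{O(1)}$. With probability at least $1-\delta/2$, the output is a $\lambda^3$-local minimum with $F\le K$, and part (a) applies.

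Each iteration uses at most $t_0+1/(pq)$ steps of the walk in expectation, and polynomially many arithmetic operations in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dnf}]
Put $\tau=\varepsilon/(4B)$. We maintain a real function $\Psi$, initially zero. In each round we relabel the walk by
\[
r(x)=\frac{f(x)}{1+e^{f(x)\Psi(x)}},
\]
which the learner can compute from the observed label. We run Algorithm~\ref{alg} with norm bound $1$ and accuracy $\tau^2/2$, and clip its output to $[-1,1]$. Calling the result $\phi$, we replace $\Psi$ by $\Psi+\tau^2\phi$.

Suppose that $\pr(f\Psi\le0)\ge\varepsilon/2$ at the start of a round. Then $\ip rg\ge\E|r|\ge\varepsilon/4$, so $|\hat r(S)|\ge\tau$ for some $S$. Use $\hat r(S)\chi_S$ as the comparator in \eqref{eq:goal}. Clipping does not increase the error, so
\[
\|\phi-r\|_2^2\le\|r\|_2^2-\tau^2/2,\qquad\text{and hence}\qquad\ip r\phi\ge\tau^2/4 .
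\]
The logistic loss has second derivative at most $1/4$. So the round lowers $\E\log(1+e^{-f\Psi})$ by at least $\tau^4/4-\tau^4/8=\tau^4/8$. This quantity starts at $\log2$ and is nonnegative. Therefore, within $\lceil8/\tau^4\rceil$ rounds, some classifier $\sgn\Psi$ has error below $\varepsilon/2$.

Estimate the error of each round's classifier to within $\varepsilon/4$, using well-spaced samples, and return the best one. Giving each call and each estimate a small constant multiple of $\delta\tau^4$ as its failure probability completes the proof.
\end{proof}

\end{document}
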